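# Optimal Clustering of Two High-Dimensional Gaussians by Scale under Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Two groups with a common center can be told apart in high dimensions if one is more dispersed than the other. We determine how well this can be done when the feature covariance is unknown. The data are $N$ points in dimension $d\gtrsim N$ from two equally likely Gaussian clusters whose covariances differ by a factor $b>1$. The covariance is arbitrary when $d\asymp N$. For larger $d$ we need a spectral condition, which holds if it is well conditioned apart from fewer than $N/2$ large eigenvalues. From constant error down to polynomially small error, the best mis-clustering rate attainable from pairwise distances is $(1+o(1))\Phi(-\sqrt{d_*/8}\,\log b)$. For $d\ge N$, the ratio $d_*/N$ equals $1/3$ plus the expected free Fisher information of the smoothed log-spectrum of the Gram matrix. A rule based on one eigendecomposition attains this rate without knowing any model parameter. As a consequence, for $d\ge N$, exact recovery uniformly over all covariances, by any method, has the sharp threshold $(\log b)^2=48\log N/N$. We also exhibit covariances for which Euclidean nearest-neighbor asymmetry falls short of the optimum.

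## 1 Introduction

Clusters in high-dimensional data may differ in dispersion as well as in location. Chen and Lin [1] use this in NAC, a criterion on the directed $k$-nearest-neighbor graph that builds on the edge-count statistics of [2]. Their main example has Gaussian clusters with covariances $\Sigma$ and $b\Sigma$, and their theorem identifies the population maximizer of each statistic. This leaves open how close to one $b$ can be, what the smallest possible error is, and whether nearest neighbors attain it.

If $\Sigma$ and the common center are known, the answer is elementary. One thresholds the Mahalanobis radius, and for $b$ near one the error is about $\Phi(-\sqrt{d/8}\,\log b)$, where $\Phi$ is the standard normal distribution function. When $d\gtrsim N$, however, a general $\Sigma$ cannot be estimated consistently. The usual substitute is the Euclidean radius, used directly [4] or through a kernel [3]. Its signal-to-noise ratio has $d$ replaced by
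$$d_E=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2 ,$$
and one strong common factor is enough to keep $d_E$ bounded.

We show that the problem is governed by a third quantity, $d_*$. Table 1 compares the three. A strong factor costs nothing to first order. Even the least favorable covariance leaves one third of the information when $d=N$.

**Table 1:** Effective dimensions for $d=N$, to leading order (see Proposition 5.1).

| Covariance | $\Sigma$ known | Euclidean radius, $d_E$ | Best distance-based rule, $d_*$ |
|---|---|---|---|
| $I$ | $N$ | $N$ | $N$ |
| $I+\mathbf 1\mathbf 1^\top$ | $N$ | $4$ | $N$ |
| Very rapidly decaying eigenvalues | $N$ | $1$ | $N/3$ |

Sharp clustering thresholds are known for spherical clusters that differ in location [5, 6]. Results for unknown covariance either take the dimension small enough for the covariance to be estimated [7] or rely on separated centers [8, 9]. To our knowledge, neither the optimal error nor the recovery threshold was known for scale separation with a general unknown covariance and $d\gtrsim N$.

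Our main result gives both, for Gaussian data, for every $\Sigma$ when $d\asymp N$ and under a spectral condition when $d\gg N$. Section 2 explains what nearest-neighbor asymmetry measures. Section 3 presents the optimal rule and the theorems. Section 4 covers computation and large separations, and Section 5 evaluates $d_*$.

## 2 Nearest-neighbor asymmetry with correlated features

Let $z\in\{-1,1\}^N$ be the labels and let $\delta=\log b>0$. We observe
$$X_i=\mu_{z_i}+e^{z_i\delta/4}\,\Sigma^{1/2}G_i,\qquad i=1,\dots,N,$$
where $\Sigma$ is positive definite and the $G_i$ are the rows of an $N\times d$ standard Gaussian matrix $G$. All parameters may depend on $N\to\infty$. Throughout, $d\ge c_0N$ for a fixed $c_0\in(0,1/2)$, and
$$\gamma=\max(1,d/N),\qquad \tau=\min(1,d/N),\qquad r=\min(N,d).$$
The mis-clustering rate, up to label switching, is $\operatorname{err}(\hat z)=\frac12(1-|\hat z^\top z|/N)$.

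In the *pure scale model*, $\mu_1=\mu_{-1}$ and the labels are independent and uniform. A rule is *distance-based* if it sees the data only through the pairwise Euclidean distances. This includes NAC, $k$-means, and spectral clustering with a radial kernel. A sequence of covariances is *regular* if $d/N\to\gamma_0\in(0,\infty)$, the eigenvalues stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to a law $H$.

For a candidate cluster $S$, let $R_1$ and $R_2$ count the directed nearest-neighbor edges inside $S$ and inside its complement. The asymmetry statistic $Z_d$ of [1] is the absolute standardized value of $R_1-R_2$. Counting the edges that end in $S$ and those that start outside $S$ gives the familiar identity
$$R_1-R_2-k(2|S|-N)=\sum_{j\in S}(\operatorname{indeg}_j-k).\tag{1}$$
The standardization depends on $S$ only through $|S|$. A maximizer of $Z_d$ therefore thresholds the in-degrees.

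**Proposition 2.1 (Limits of Euclidean neighborhoods).** *Consider the pure scale model.*

*(a) Suppose that $\Sigma$ is regular, $k/N$ has a limit in $(0,1)$, and $\delta\sqrt{d_E/8}\to\Delta_E\in(0,\infty)$. Then every maximizer of $Z_d$ has error at least $\Phi(-\Delta_E)-o_P(1)$.*

*(b) Suppose that $\delta\to0$ and $\Sigma=\operatorname{diag}(\lambda_N,1,\dots,1)$, with $\lambda_N\to\infty$ sufficiently fast. Then every rule based on the unweighted nearest-neighbor graphs, even for all $k$ together, has expected error tending to $1/2$.*

The proof is in Appendix D. The next section shows that the distances contain more information than this.

## 3 SRC: A spectral repulsion clustering rule

Let $W$ be the centered Gram matrix, $W_{ij}=(X_i-\bar X)^\top(X_j-\bar X)$, which is a function of the distances. Write $W=\sum_{a=1}^N w_au_au_a^\top$ and $t_a=\log w_a$, and let $u_{ia}$ be the $i$th entry of $u_a$. With the bandwidth $\eta=N^{-1/20}\gamma^{-1/2}$, define
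$$\psi(t)=\frac{\sinh t+t\sin(2\eta)/(2\pi-2\eta)}{2(\cosh t-\cos2\eta)},\qquad \phi_a=\frac1N\sum_{b=1}^N\psi(t_a-t_b).$$
Here $\psi(\pm\infty)=\pm\frac12$, and a pair of zero eigenvalues contributes $0$. The function $\psi$ is a smoothed version of $\frac12\coth(t/2)$, the repulsion between log-eigenvalues of a Gaussian Gram matrix. It is odd, so $\sum_a\phi_a=0$.

Set
$$T(W)=\sum_a\phi_au_au_a^\top,\qquad T_i=T(W)_{ii},\qquad V(W)=\frac2N\sum_a\phi_a^2 .$$
Spectral repulsion clustering (SRC) returns
$$\hat z_i=\operatorname{sign}(T_i-\hat c),\qquad \hat c=\frac{\sum_iT_i^3}{2\{\sum_iT_i^2-V(W)\}} .\tag{2}$$
The moment estimate $\hat c$ finds the midpoint between the two groups of scores when the cluster sizes are unknown.

Several ingredients have precedents. Eigenvalue repulsion underlies Stein's covariance estimator [12], and Ledoit and Wolf [13] smooth it in a similar way. Landa and Kluger [10] estimate row scales from the diagonal of a resolvent, for noise with independent entries, and exploit its insensitivity to low-rank signals. Robinson and Latimer [11] optimize a spectral shrinker for detecting a mean shift, with $d<N$ and a regular spectrum. Our comparison is with all distance-based rules, and it needs no limiting spectrum.

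To state it, define the probability density
$$\omega(t)=\frac{\sin\eta}{2(\pi-\eta)(\cosh t-\cos\eta)} .$$
Let $\rho(s)=N^{-1}\sum_{a\le r}\omega(s-t_a)$, computed from the $r$ positive eigenvalues of the one-cluster Gram matrix $W_0=G\Sigma G^\top$. The *effective dimension* and the *separation* are
$$d_*=\frac N3\Big\{1-(1-\tau)^3+4\pi^2\,\mathbb E\!\int\rho^3\Big\},\qquad \Delta=\delta\sqrt{d_*/8}.\tag{3}$$
For a probability density $\rho$, the quantity $\frac{4\pi^2}3\int\rho^3$ is Voiculescu's free Fisher information [14].

We assume
$$\liminf d_*/d>0.\tag{4}$$
This is automatic for every $\Sigma$ when $d=O(N)$. For larger $d$ it holds whenever the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\Sigma$ satisfy $\lambda_{\lceil N/2\rceil}=O(\lambda_d)$ (Proposition 5.1).

**Theorem 3.1 (Optimal error).** *Assume (4) and $\liminf\Delta>0$.*

*(a) Let the means be arbitrary, let both clusters have at least $c_0N$ points, and let $\Delta=O(N^{1/4})$. For every fixed $A$, SRC satisfies*
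$$\mathbb E\operatorname{err}(\hat z)\le(1+o(1))\,\Phi(-\Delta)+O(N^{-A}).$$
*In particular, it recovers the partition with probability tending to one if $N\Phi(-\Delta)\to0$.*

*(b) In the pure scale model with $\Delta=O(\sqrt{\log N})$, every distance-based rule, even one that knows $\Sigma$ and $b$, satisfies*
$$\mathbb E\operatorname{err}(\hat z)\ge(1-o(1))\,\Phi(-\Delta).$$
*If $N\Phi(-\Delta)\to\infty$, its probability of recovering the partition tends to zero. Both conclusions also hold for every rule based on the raw data, when $\Sigma$ is conjugated by an unobserved uniformly random orthogonal matrix.*

Exact recovery thus begins at $d_*(\log b)^2\sim16\log N$. Minimizing over the spectrum gives a statement that needs neither (4) nor a restriction on the rule. Put
$$d_{\min}=\tfrac N3\{1-(1-\tau)^3\},\qquad \Delta_{\min}=\delta\sqrt{d_{\min}/8}.$$

**Theorem 3.2 (Arbitrary covariance).** *Consider the pure scale model with any $d\ge c_0N$ and $\liminf\Delta_{\min}>0$. If $\Delta_{\min}=O(\sqrt{\log N})$, then*
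$$\inf_{\hat z}\sup_{\Sigma\succ0}\mathbb E\operatorname{err}(\hat z)=(1+o(1))\,\Phi(-\Delta_{\min}),$$
*where the infimum is over all rules. Exact recovery with probability tending to one, uniformly in $\Sigma$, is possible if $N\Phi(-\Delta_{\min})\to0$ and impossible if $N\Phi(-\Delta_{\min})\to\infty$. For $d\ge N$ the threshold is $(\log b)^2\sim48\log N/N$.*

The proofs are in Appendices A and C. The main difficulty is the lower bound. Averaging over the orientation of $\Sigma$ turns the likelihood into a spherical integral. The leading exponential order of such integrals is known for convergent spectra [15], but we need the gradient, for arbitrary spectra. Convexity gives one-sided bounds on that gradient. Integration by parts then shows that the exact likelihood score has nearly the weights $\phi_a$ (Lemma A.2).

## 4 Computation and tuning

SRC requires the Gram matrix and one eigendecomposition. Its bandwidth depends only on $N$ and $d$. The exponent $1/20$ is convenient for the proof and has not been optimized.

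Theorem 3.1(a) covers separations far above the recovery threshold, but not a fixed $b$. A preliminary step handles large separations. Choose $v>0$ so that $M=W(W+vI)^{-1}$ has trace $r/2$. If the sorted diagonal of $M$ has a gap larger than $N^{-1/3}$, split the sample there. Otherwise apply (2).

**Proposition 4.1 (Large separations).** *Let $\Sigma$ and the means be arbitrary, and let both clusters have at least $c_0N$ points. For every fixed $A$, with probability $1-O(N^{-A})$, any split made by the preliminary step is the true partition, and a split is made if $\delta\ge N^{-1/4}$. Hence, when $d=O(N)$, the combined rule satisfies Theorem 3.1(a) with no upper bound on $\Delta$.*

The proof is in Appendix B.

## 5 The effective dimension in covariance models

**Proposition 5.1 (Values of $d_*$).**

*(a) We always have $d_{\min}\le d_*\le(1+o(1))d$. If $\Sigma-I$ has rank $o(N^{9/10})$, then $d_*\sim d$. If $d\le N$ and $\lambda_j=L_N^{-j}$ with $L_N$ sufficiently large, then $d_*=d_{\min}+o(1)$.*

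*(b) If $d\ge N$ and $\lambda_{\lceil N/2\rceil}=O(\lambda_d)$, then (4) holds.*

*(c) Let $\Sigma$ be regular, and let $\nu$ be the density on $(0,\infty)$ of the limiting spectral law of $W_0/N$. Then*
$$\frac{d_*}N\to\frac{1-(1-\gamma_0)_+^3}3+\frac{4\pi^2}3\int_0^\infty x^2\nu(x)^3\,dx .$$
*This limit is strictly larger than $\lim d_E/N$ unless $H$ is a point mass.*

The proof is in Appendix C. Part (c) applies to the covariance $\Sigma_{ij}=0.1^{|i-j|}$ used in [1]. In the setting of Proposition 2.1(a), SRC therefore has strictly smaller limiting error than the maximizer of $Z_d$ for that covariance. In the setting of Proposition 2.1(b), the graphs give chance performance, while SRC has the same first-order recovery threshold as an oracle that knows $\Sigma$.

## 6 Conclusion

For two Gaussian clusters separated by scale, and under (4), the cost of not knowing the covariance is the replacement of $d$ by $d_*$. One spectral rule attains the resulting error for each covariance. The results are asymptotic, and we report no experiments. SRC tolerates a location difference but does not exploit it. The optimal use of both signals remains open, as does the optimal error for an individual covariance that violates (4).

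## Appendix A: Proof of Theorem 3.1

Write $\langle x,y\rangle=N^{-1}\sum_{a\le N}x_ay_a$, and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. Positive constants $c,C$ may change from line to line. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|_p\le C_{p,\epsilon}N^\epsilon a$ for all fixed $p$ and $\epsilon>0$, uniformly in any indices. Such bounds are preserved under averaging, by Minkowski's inequality. They imply $|\xi|\le N^\epsilon a$ *with overwhelming probability* (w.o.p.), meaning with probability $1-O(N^{-A})$ for every $A$.

We use three known facts.

- **(F1)** If $u$ is uniform on the unit sphere of $\mathbb R^n$ with $n\asymp N$, then $u^\top Mu-\operatorname{tr}M/n\prec\|M\|_F/N$ and $u^\top x\prec|x|/\sqrt N$. A function of a Haar matrix in $SO(N)$ that is 1-Lipschitz in Frobenius norm is within $O_\prec(N^{-1/2})$ of its mean [16].
- **(F2)** The operator norm of $GG^\top-dI$ has $L^p$ norm at most $C_pN\sqrt\gamma$. The same holds for $G\Sigma G^\top-(\operatorname{tr}\Sigma)I$ when $0\preceq\Sigma\preceq I$, by the same net argument [16].
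- **(F3)** For $p>2$, a sum of independent centered variables $\xi_a$ can be coupled with a centered normal variable $\xi$ of the same variance so that $\mathbb E|\sum_a\xi_a-\xi|^p\le C_p\sum_a\mathbb E|\xi_a|^p$ [17].

Unless stated otherwise, $w_a,t_a,u_a,\phi,\rho,V$ now refer to $W_0$, and $T_i^0=T(W_0)_{ii}$. The $r$ positive eigenvalues are almost surely distinct. We list them first, in random order. The eigenvector matrix $U$ can be taken Haar on $SO(N)$ and independent of the eigenvalues.

In Sections A.1 and A.2 we do not use (4), and we allow any bandwidth $\eta=\eta_0\gamma^{-1/2}$ with $N^{-1/20}\le\eta_0\le1$.

### A.1 Spectral identities

Let $K(x)=\frac12\coth(x/2)$. For real $t$ we have $K(t-\mathrm i\eta)=K_\eta(t)+\mathrm iP_\eta(t)$, where
$$K_\eta(t)=\frac{\sinh t}{2(\cosh t-\cos\eta)},\qquad P_\eta(t)=\frac{\sin\eta}{2(\cosh t-\cos\eta)}=(\pi-\eta)\,\omega(t).$$
The addition formula for $\coth$ reads
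$$K(x)K(y)=\{K(x)+K(y)\}K(x+y)-\tfrac14 .\tag{5}$$
Take $x=t-s-\mathrm i\eta$ and $y=s-\mathrm i\eta$. Then $\int\{K(x)+K(y)\}\,ds=t+2\mathrm i(\pi-\eta)$. Integrating the imaginary part of (5) over $s$ gives
$$(\omega*K_\eta)(t)=K_{2\eta}(t)+\frac{tP_{2\eta}(t)}{2(\pi-\eta)}=\psi(t).\tag{6}$$
The suprema and total variations of $\omega$ and $K_\eta$ are $O(\eta^{-1})$, and $|K_\eta'|=O(\eta^{-2})$. By (6), $\psi$ obeys the same bounds as $K_\eta$.

Define $m$, the real function $f$, and $J$ by
$$m(s)=\frac1N\sum_{a\le r}K(t_a-s-\mathrm i\eta)-\frac{1-\tau}2=-f(s)+\mathrm i(\pi-\eta)\rho(s),$$
$$J=\frac{1-(1-\tau)^3}6+\frac23(\pi-\eta)^2\int\rho^3 .$$
By (6), $\phi_a=(\omega*f)(t_a)$ for $a\le r$, while $\phi_a=-\tau/2$ for $a>r$. The unsmoothed weights are
$$h_a=\frac1N\sum_{b\le r,\ b\ne a}K(t_a-t_b)+\frac{1-\tau}2\quad(a\le r),\qquad h_a=-\frac\tau2\quad(a>r).$$

**Lemma A.1.** *We have $V\le J$, and*
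$$J=\int\rho\operatorname{Re}\big(\tfrac14-m^2\big)+\frac{\tau(1-\tau)^2}2=2\langle\phi,h\rangle+O\Big(\frac1{N\eta^2}\Big).\tag{7}$$

*Proof.* The function $x\mapsto N^{-1}\sum_{a\le r}K(t_a-x)-(1-\tau)/2$ is analytic on the strip $\eta\le\operatorname{Im}x\le\pi$ and real on its upper edge. It tends to $-\frac12$ at the right end and to $\tau-\frac12$ at the left end. Cauchy's theorem for its cube gives $\int\operatorname{Im}(m^3)=(\pi-\eta)\{(\tau-\frac12)^3+\frac18\}$, that is,
$$3\int f^2\rho=(\pi-\eta)^2\int\rho^3+\tau^3-\tfrac32\tau^2+\tfrac34\tau .$$
Since $\int\rho=\tau$, this yields the first equality in (7). It also yields
$$J=2\int f^2\rho+\tau^2(1-\tau)/2 .\tag{8}$$
Jensen's inequality gives $N^{-1}\sum_{a\le r}\phi_a^2\le\int f^2\rho$, so $V\le J$.

Put $k_a=K(t_a-s-\mathrm i\eta)$. By (5), $(k_a-k_b)K(t_a-t_b)=\frac14-k_ak_b$. Symmetrizing the double sum, we get
$$\frac1N\sum_{a\le r}k_ah_a=-\frac{m(s)^2}2+\frac1{2N^2}\sum_{a\le r}k_a^2+\text{a real constant}.$$
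Take imaginary parts, multiply by $f(s)/(\pi-\eta)$, and integrate. This gives $N^{-1}\sum_{a\le r}\phi_ah_a=\int f^2\rho+O(N^{-1}\eta^{-2})$. Adding the terms $a>r$ and using (8) completes the proof. ∎

### A.2 The exact likelihood score

Let $Y_0=G\Sigma^{1/2}O$, with $O$ an independent Haar orthogonal matrix, and let $B=O^\top\Sigma^{-1}O$. Then $Y_0Y_0^\top=W_0$ and $Y_0BY_0^\top=GG^\top$. At $Y=\sum_{a\le r}\sqrt{w_a}\,u_av_a^\top$, the density $q$ of $Y_0$ is proportional to
$$\Lambda(w)=\mathbb E_O\exp\Big(-\frac12\sum_{a\le r}w_a\,v_a^\top Bv_a\Big).$$
This does not depend on the orthonormal vectors $v_a$. The function $\log\Lambda$ is symmetric, and it is convex because it is a log-Laplace transform. Define
$$y_a=-\frac2Nw_a\,\partial_{w_a}\log\Lambda\quad(a\le r),\qquad y_a=0\quad(a>r),\qquad g_a=\frac12\Big(y_a-\frac dN\Big).$$
For $a>r$ we have $g_a=h_a=\phi_a$. Differentiating under the expectation shows that $y_a\ge0$ and
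$$g_a=\frac1{2N}\,u_a^\top\,\mathbb E[GG^\top-dI\mid Y_0]\,u_a\qquad(a\le N).\tag{9}$$
Let $y_*=\max_ay_a$. By (F2), conditional Jensen, and $\|G\|_F^2-Nd\prec\sqrt{Nd}$,
$$\big\|\max_a|g_a|\big\|_p\le C_p\sqrt\gamma,\qquad\|y_*\|_p\le C_p\gamma,\qquad\sum_ag_a\prec\sqrt\gamma .\tag{10}$$

Convexity gives two one-sided bounds. First, symmetry and convexity imply $y_a/w_a\le y_b/w_b$ when $w_a>w_b>0$. Thus $y_a-y_b\le y_a(1-e^{t_b-t_a})$. Second, the Jacobian of $(y_a)_{a\le r}$ with respect to $t$ is $\operatorname{diag}(y)$ minus a positive semidefinite matrix. Hence
$$g_a-g_b\le y_*(t_a-t_b)\ \text{ for }t_a>t_b,\qquad\nabla_tg\preceq y_*I .\tag{11}$$

The joint density of $(t_a)_{a\le r}$ is proportional to
$$\Lambda(w)\prod_{a<b}|w_a-w_b|\prod_aw_a^{(|N-d|+1)/2}.$$
Since $w_a/(w_a-w_b)=\frac12+K(t_a-t_b)$, its logarithmic derivative in $t_a$ is $N(h_a-g_a)$. Integration by parts gives Stein's identity
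$$\mathbb E\langle F,g-h\rangle=N^{-2}\,\mathbb E\sum_{a\le r}\partial_{t_a}F_a .\tag{12}$$
It is valid for every $C^1$ field $F$ that, together with its derivatives, is bounded by a polynomial in $w$. Indeed, the density is locally Lipschitz. For fixed $N$ and $\Sigma$, the density and its gradient are bounded by a polynomial times $e^{-c\sum w_a}\prod w_a^{1/2}$. Since $B$ is bounded for fixed $\Sigma$, both $g$ and $\nabla_tg$ are polynomially bounded.

**Lemma A.2.** *Let $e=g-\phi$ and $Q=\langle e,e\rangle$. Uniformly in $\Sigma$, for each fixed $p$,*
$$\|J-\mathbb EJ\|_p\le C_p\gamma N^{-2/5},\qquad\|J\|_p\le C_p\gamma,\qquad\|Q\|_p\le C_p\gamma\eta_0^{2/5},$$
$$\mathbb E(J-V)+\big|\mathbb EJ-2\,\mathbb E\langle g,g\rangle\big|\le C\gamma\eta_0^{1/5}.\tag{13}$$

*Proof.* A perturbation of rank $j$ changes the eigenvalue counting function by at most $j$. It therefore changes $\rho$ uniformly by $O(j/(N\eta))$. Since $\int\rho^2=O(\eta^{-1})$,
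$$\text{a perturbation of rank $j$ changes $\textstyle\int\rho^3$ by }O\big(j/(N\eta^2)\big).\tag{14}$$
Replacing a row of $G$ perturbs $W_0$ by rank at most two. The bounded differences inequality gives $\|J-\mathbb EJ\|_p\le C_pN^{-1/2}\eta^{-2}$, which is the first claim.

We have $\|\nabla_t\phi\|\le2\sup|\psi'|\le C\eta^{-2}$. So (7), and (12) with $F=\phi$, give
$$\mathbb EJ=2\,\mathbb E\langle\phi,g\rangle+O(\gamma N^{-9/10}).\tag{15}$$
By Cauchy–Schwarz, (10), and $V\le J$, we get $\mathbb EJ\le C\sqrt{\gamma\,\mathbb EJ}+C\gamma$. The second claim follows.

For the third claim, write
$$Q=\langle e,g-h\rangle+\langle g,h-\phi\rangle+\langle\phi,\phi-h\rangle .\tag{16}$$
By Lemma A.1, the last term is at most $C/(N\eta^2)$. The middle term equals
$$\frac1{N^2}\sum_{a,b\le r:\ t_a>t_b}(g_a-g_b)\,(K-\psi)(t_a-t_b).$$
For $t>0$, (6) gives $K-\psi=A_1-A_2$, with the nonnegative functions
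$$A_1(t)=K(t)\frac{1-\cos2\eta}{\cosh t-\cos2\eta},\qquad A_2(t)=\frac{tP_{2\eta}(t)}{2(\pi-\eta)} .$$
Since $tK(t)\le1+t$ and $\cosh t-\cos2\eta\ge c(t^2+\eta^2)$, both $tA_1(t)$ and $A_2(t)$ are at most $C\min(1,\eta/t)$. Use (11) for the $A_1$ part and $|g_a-g_b|\le y_*$ for the $A_2$ part. This gives
$$\langle g,h-\phi\rangle\le Cy_*\Pi,\qquad\Pi=\frac1{N^2}\sum_{a,b\le r}\min\Big(1,\frac\eta{|t_a-t_b|}\Big).$$

The density $\omega$ gives mass at least $c$ to $[-\eta,\eta]$. By Hölder's inequality, an interval of half-length $L\ge\eta$ therefore contains at most $CNL^{2/3}J^{1/3}$ of the $t_a$. Thus $\Pi\le CL^{2/3}J^{1/3}+\eta/L$. Taking $L=\eta_0^{3/5}\gamma^{-1/2}$ yields $\|\Pi\|_p\le C_p\eta_0^{2/5}$.

We handle the first term of (16) by a moment recursion, in the spirit of [18]. For an integer $p\ge2$, take $F=Q^{p-1}e$. By (11), $\nabla_te\preceq(y_*+C\eta^{-2})I$, so
$$\sum_{a\le r}\partial_{t_a}F_a=Q^{p-1}\operatorname{tr}\nabla_te+\frac{2(p-1)}NQ^{p-2}e^\top(\nabla_te)e\le(N+2p)(y_*+C\eta^{-2})Q^{p-1}.$$
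Multiply (16) by $Q^{p-1}$ and apply (12). We obtain
$$\mathbb EQ^p\le\mathbb E[Q^{p-1}\Upsilon],\qquad\Upsilon=Cy_*\Pi+C_p(y_*+\eta^{-2})/N .$$
The left side is finite by (10). Hölder's inequality gives $\|Q\|_p\le\|\Upsilon\|_p\le C_p\gamma\eta_0^{2/5}$. Finally, (13) follows from (15) and Cauchy–Schwarz. ∎

### A.3 The scores under two clusters

From now on $\eta_0=N^{-1/20}$. For $\theta\in\mathbb R^N$ with average $\bar\theta$, let $D_\theta=\operatorname{diag}(e^{\theta_i/2})$ and $W_\theta=D_\theta W_0D_\theta$.

**Lemma A.3.** *Let $\theta$ be deterministic, with $\max_i|\theta_i|\le\delta=O(N^{-1/4}\gamma^{-1/2})$. Then $\|T(W_\theta)-T(W_0)\|\le C\delta\eta^{-2}$, and*
$$T(W_\theta)_{ii}=T_i^0+J(\theta_i-\bar\theta)+O_\prec(\delta\gamma N^{-1/10}).$$

*Proof.* For positive semidefinite $M$, let $R_s(M)=\zeta(M-\zeta I)^{-1}$ with $\zeta=e^{s+\mathrm i\eta}$. Its norm is at most $1/\sin\eta$. Its limit $R_{-\infty}(M)$ is minus the projection onto $\ker M$. Since $K(\log w-s-\mathrm i\eta)=\frac12+\zeta/(w-\zeta)$, (6) gives, for $M$ of rank $r$,
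$$T(M)=\frac I2+\frac1N\sum_{b\le r}\int\omega(x)\operatorname{Re}R_{t_b(M)+x}(M)\,dx+\frac{1-\tau}2R_{-\infty}(M).\tag{17}$$

By the min–max principle, the finite log-eigenvalues of $W_\theta$ are $t_b+\epsilon_b$ with $|\epsilon_b|\le\delta$. Put $R=R_s(W_0)$, $\Theta=\operatorname{diag}(\theta)$, and $E=\Theta-\epsilon I$ with $|\epsilon|\le\delta$. Since $\delta/\eta\to0$,
$$\begin{aligned}R_{s+\epsilon}(W_\theta)&=e^{-E/2}\{I-R(e^{-E}-I)\}^{-1}Re^{-E/2}\\&=R-\tfrac12(ER+RE)-RER+O(\delta^2\eta^{-3})\end{aligned}$$
in operator norm. This also holds in the limit $s=-\infty$. It proves the norm bound, and it shows that the $i$th diagonal entry changes by
$$-\theta_iR_{ii}-(R\Theta R)_{ii}+\epsilon(R+R^2)_{ii}+O(\delta^2\eta^{-3}).$$

Condition on the eigenvalues of $W_0$ and let $\bar R=\operatorname{tr}R/N$. As functions of $U$, the entries $R_{ii}$, $(R^2)_{ii}$, and $(R\Theta R)_{ii}$ have Lipschitz constants $C\eta^{-1}$, $C\eta^{-2}$, and $C\delta\eta^{-2}$. The first two have means $\bar R$ and $\operatorname{tr}R^2/N$. The third has mean
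$$\theta_i(\mathbb ER_{11}^2-\mathbb ER_{12}^2)+N\bar\theta\,\mathbb ER_{12}^2 ,$$
where $R_{ij}^2$ denotes the square of an entry. Here $\mathbb ER_{12}^2=O(\eta^{-2}/N)$ by exchangeability, and $\mathbb ER_{11}^2=\bar R^2+O_\prec(\eta^{-2}/N)$. By (F1), the change in the $i$th entry is therefore
$$-\theta_i(\bar R+\bar R^2)+(\text{a term independent of }i)+O_\prec(\delta\eta^{-2}N^{-1/2}+\delta^2\eta^{-3}).$$
The shift $\epsilon=\epsilon_b$ may depend on $U$. We have used only that it is bounded by $\delta$ and does not depend on $i$. The error is $O_\prec(\delta\gamma N^{-1/10})$.

The coefficient $-(\bar R+\bar R^2)$ equals $\frac14-m(s)^2$ for finite $s$, and $\tau(1-\tau)$ for $s=-\infty$. Averaging as in (17) and using (7), the coefficient of $\theta_i$ becomes $J$. Both $T(W_\theta)$ and $T(W_0)$ have trace zero. This identifies the term independent of $i$ as $-J\bar\theta$, up to the same error. ∎

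The next lemma removes the means and the centering. Fix $z$ with both clusters of size at least $c_0N$. Let $\mathcal O$ be the group of orthogonal matrices that are block diagonal with respect to the clusters and fix both cluster indicator vectors.

**Lemma A.4.** *(a) Let $M$ be a random symmetric matrix whose law is invariant under conjugation by $\mathcal O$, with $\|M\|_F\le\beta$ for a deterministic $\beta$. Then $M_{ii}$ is within $O_\prec(\beta/N)$ of the average diagonal entry over the cluster of $i$.*

*(b) Let $W$ be the observed centered Gram matrix and let $\theta=\delta z/2$. Then $T(W)-T(W_\theta)$ has trace norm $O(\eta^{-1})$ and diagonal entries $O_\prec(1/(N\eta))$.*

*Proof.* (a) Condition on $M$ and conjugate by a Haar element $O\in\mathcal O$. For $i$ in a cluster $\mathcal C$, the $i$th row of $O$ is $\mathbf 1_{\mathcal C}/|\mathcal C|+(1-1/|\mathcal C|)^{1/2}u$. Here $u$ is a uniform unit vector in a space of dimension $|\mathcal C|-1$. By (F1), $(OMO^\top)_{ii}$ is within $O_\prec(\beta/N)$ of its conditional mean. That mean is the same for all $i\in\mathcal C$, and conjugation preserves the sum of the diagonal over $\mathcal C$.

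(b) The centered data matrix differs from $D_\theta G\Sigma^{1/2}$ by a matrix whose columns lie in the span of the two indicators. So $W-W_\theta$ has rank at most four.

Write $T(W)=F_W(W)$, where $F_W(x)=N^{-1}\sum_b\psi(\log x-t_b(W))$. The rank bound and the total variation of $\psi$ give $\sup|F_W-F_{W_\theta}|\le C/(N\eta)$. As in (17), $F_{W_\theta}(W)-F_{W_\theta}(W_\theta)$ is a mixture, of total weight at most one, of the real parts of $R_s(W)-R_s(W_\theta)$. Each of these differences has rank at most four and norm $O(\eta^{-1})$. This proves the trace norm bound.

Replacing $G$ by $OG$ with $O\in\mathcal O$ conjugates both $W$ and $W_\theta$ by $O$. Part (a) therefore applies, and the trace norm bounds the cluster averages by $O(1/(N\eta))$. ∎

**Lemma A.5.** *Fix $A$ and $i\ne j$, and condition on the eigenvalues of $W_0$. There is a coupling with independent standard normal variables $\xi_i,\xi_j$ such that*
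$$|T_l^0-\sqrt{V/N}\,\xi_l|\le\sqrt\gamma\,N^{-9/10}\qquad(l=i,j)$$
*with probability $1-O(N^{-A})$, uniformly in the eigenvalues.*

*Proof.* Generate rows $i$ and $j$ of $U$ by applying Gram–Schmidt to independent standard Gaussian vectors $x,x'$. The projection coefficient is $O_\prec(N^{-1/2})$, and the squared norms are $N\{1+O_\prec(N^{-1/2})\}$. Since $\sum\phi_a=0$, the sums $\sum\phi_ax_a^2$, $\sum\phi_ax_ax_a'$, and $\sum\phi_ax_a'^2$ are all $O_\prec(\sqrt N/\eta)$.

Hence, up to $O_\prec(1/(N\eta))$, the two scores equal $N^{-1}\sum\phi_a(x_a^2-1)$ and $N^{-1}\sum\phi_a(x_a'^2-1)$. These are independent and have variance $V/N$. Apply (F3) to each. The $L^p$ coupling error is at most $C_pN^{1/p}/(N\eta)$, and $1/(N\eta)=\sqrt\gamma N^{-19/20}$. Taking $p$ large finishes the proof. ∎

For the rest of the proof, put
$$\bar J=\mathbb EJ,\qquad\sigma=\sqrt{\bar J/N},\qquad\alpha=\bar J\delta/2 .$$
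By (3), $d_*=2N\bar J\{1+O(\eta)\}$. Condition (4) and Lemma A.2 give
$$\bar J\asymp\gamma,\qquad J/\bar J=1+O_\prec(N^{-2/5}),\qquad\alpha/\sigma=\Delta\{1+O(\eta)\},\qquad N\gamma\delta^2\asymp\Delta^2 .\tag{18}$$
We also use that $\Phi(-\Delta\{1+O(N^{-c})\})\sim\Phi(-\Delta)$ when $\Delta=O(\sqrt{\log N})$.

### A.4 Proof of part (a)

By Lemmas A.3 and A.4 and by (18), w.o.p. and uniformly in $i$,
$$T_i=T_i^0+\alpha(z_i-\bar z)+O(\alpha N^{-c}).\tag{19}$$
Since $V(W)=2\|T(W)\|_F^2/N$, the norm bounds in those lemmas also give $V(W)=V+O(\gamma N^{-c})$ w.o.p.

We next locate $\hat c$. Condition on eigenvalues with $J\le2\bar J$, an event that holds w.o.p. Then $T_i^0/\sigma\prec1$ by (F1), so these variables may be truncated at $\pm N^{1/100}$. The map $U\mapsto(T_i^0)_i$ is $C/\eta$-Lipschitz into Euclidean space. The cluster averages of the first three powers of the truncated variables are therefore $O(N^{7/100})$-Lipschitz in $U$. By (F1) and Lemma A.5, these averages are w.o.p. within $O(N^{-c})$ of $0$, $V/\bar J$, and $0$, respectively.

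Insert this in (19) and use $\sigma=O(\alpha)$. We obtain, w.o.p.,
$$\frac{\sum_iT_i^2-V(W)}N=\alpha^2\{1-\bar z^2+O(N^{-c})\},\qquad\frac{\sum_iT_i^3}N=\alpha^3\{-2\bar z(1-\bar z^2)+O(N^{-c})\}.$$
As $1-\bar z^2$ is bounded below, $\hat c=-\alpha\bar z+O(\alpha N^{-c})$.

Thus, w.o.p., $\hat z_i\ne z_i$ forces $z_iT_i^0\le-\alpha(1-CN^{-c})$. By Lemma A.5, $V\le J$, and (18), this has probability at most
$$\Phi\big(-\Delta(1-CN^{-c})\big)+O(N^{-A}).$$
If $\Delta\le2\sqrt{A\log N}$, the first term is $(1+o(1))\Phi(-\Delta)$. Otherwise it is $O(N^{-A})$. This proves the risk bound, and exact recovery follows from Markov's inequality. ∎

### A.5 Proof of part (b)

As is standard for clustering lower bounds (see [5]), we reveal all labels but one. The following reduction handles label switching without losing a constant factor.

**Lemma A.6.** *Suppose that, for each $i$, every guess of $z_i$ from the data and $(z_j)_{j\ne i}$ errs with probability at least $\varepsilon$. Then every rule has $\mathbb E\operatorname{err}(\hat z)\ge\{1-O(N^{-1/2})\}\varepsilon$.*

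*Proof.* Let $\zeta$ be independent and uniform on $[-\sqrt N,\sqrt N]$. Then
$$\tilde z_i=\hat z_i\operatorname{sign}\Big(\zeta+\sum_{j\ne i}\hat z_jz_j\Big)$$
is an allowed guess. If $|\hat z^\top z|>\sqrt N+1$, the fraction of errors in $\tilde z$ equals $\operatorname{err}(\hat z)$. Otherwise $\operatorname{err}(\hat z)=\frac12-O(N^{-1/2})$. In that case $\tilde z=\pm\hat z$ with conditional probability $1-O(N^{-1/2})$, so its expected fraction of errors is $\frac12+O(N^{-1/2})$. ∎

Reveal and subtract the common mean, and rotate the data by an unobserved Haar matrix. Neither operation changes the distances. It therefore suffices to treat all rules based on $Y=D_\theta Y_0$, where $\theta=\delta z/2$ and $Y_0$ is independent of $z$.

Let $Y_0^{i,s}$ be $Y_0$ with row $i$ multiplied by $e^{-s/2}$. Replacing the true parameter $\theta_i$ by $\theta_i+s$ changes the log-likelihood of $Y$ by
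$$\ell_i(s)=\log q(Y_0^{i,s})-\log q(Y_0)-sd/2 .$$
Under this rescaling, $\partial_sw_a=-w_au_{ia}^2$. Hence $\ell_i'(s)=S_i(Y_0^{i,s})$, where $S_i=N\sum_ag_au_{ia}^2$ is evaluated at the indicated matrix.

At $Y_0$ we have $S_i-NT_i^0=N\sum_ae_au_{ia}^2$. Apply (F1) conditionally on the eigenvalues, and then use (10) and Lemma A.2. This gives
$$S_i-NT_i^0\prec\sqrt{N\gamma}\,N^{-1/100}.\tag{20}$$

We need (20) along the whole path $|s|\le\delta$. The likelihood ratio of the law of $Y_0^{i,s}$ to that of $Y_0$ has second moment no larger than the corresponding ratio for the $i$th row of $G$. That second moment is
$$\{1-(e^{-s}-1)^2\}^{-d/2}\le e^{Cd\delta^2}\le N^C,$$
by (18). By Cauchy–Schwarz, the $L^p$ norm of any function of $Y_0^{i,s}$ is at most $N^{C/p}$ times the $L^{2p}$ norm of the same function of $Y_0$. Since $p$ is arbitrary, (20) also holds with both terms evaluated at $Y_0^{i,s}$, uniformly in $s$.

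Apply Lemma A.3 with $-s$ in coordinate $i$ and zero elsewhere, and integrate in $s$. Since $N\gamma\delta^2=O(\log N)$,
$$\ell_i(s)=NsT_i^0-\tfrac12N\bar Js^2+O_\prec(N^{-1/100}).$$
Flipping $z_i$ corresponds to $s=-z_i\delta$. It changes the log-likelihood by $N\delta(-z_iT_i^0-\alpha)+O_\prec(N^{-1/100})$, and $N\delta\alpha\asymp\Delta^2$ is bounded below. So w.o.p. the flip increases the likelihood for every $i$ at which the event
$$\mathcal A_i=\{-z_iT_i^0>\alpha(1+N^{-1/200})\}$$
occurs.

By (13), (18), and Markov's inequality, $|V/\bar J-1|\le N^{-1/200}$ with probability tending to one. Condition on $z$ and on such eigenvalues. Lemma A.5 gives, uniformly for $i\ne j$,
$$\mathbb P(\mathcal A_i)\sim\Phi(-\Delta),\qquad\mathbb P(\mathcal A_i\cap\mathcal A_j)\sim\Phi(-\Delta)^2 .$$
The Bayes guess of $z_i$ given $Y$ and the other labels is wrong whenever the flip increases the likelihood. Lemma A.6 now gives the risk bound.

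If $N\Phi(-\Delta)\to\infty$, Chebyshev's inequality shows that the number of events $\mathcal A_i$ that occur diverges in probability. The posterior mass $\pi(z\mid Y)$ of the true labeling therefore tends to zero in probability. For every rule and every $\varepsilon>0$,
$$\mathbb P(\hat z=\pm z)\le2\varepsilon+\mathbb P\{\pi(z\mid Y)>\varepsilon\},$$
so the left side tends to zero. ∎

## Appendix B: Proof of Proposition 4.1

Since $\|M\|_F\le\sqrt N$, Lemma A.4(a) shows that the diagonal of $M$ varies by $O_\prec(N^{-1/2})$ within each cluster. So w.o.p. a gap larger than $N^{-1/3}$ can only separate the two clusters. It remains to compare the cluster averages when $\delta\ge N^{-1/4}$.

Let $\theta=\delta z/2$ and $M'(v)=W_\theta(W_\theta+vI)^{-1}$. This differs from $W(W+vI)^{-1}$ by at most $4$ in trace norm. Replacing one row of $G$ changes it by at most $2$ in trace norm. For deterministic $v$, bounded differences and Lemma A.4(a) give
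$$M'(v)_{ii}=a_{z_i}(v)+O_\prec(N^{-1/2}),$$
where $a_\pm(v)$ are the expected diagonal entries in the two clusters.

Choose deterministic $v_1<v_2$ at which $\mathbb E\operatorname{tr}M'$ equals $r/2+N^{3/5}$ and $r/2-N^{3/5}$. The data-dependent $v$ lies between them w.o.p. By monotonicity in $v$, the cluster averages of the diagonal of $M$ are within $O(N^{-2/5})$ of $a_\pm:=a_\pm(v_1)$.

Take $v=v_1$ and indices with $z_i=1$ and $z_j=-1$. By the Schur complement formula, the $\{i,j\}$ block of $I-M'$ is $(I+D\Gamma D)^{-1}$. Here $D=\operatorname{diag}(e^{\delta/4},e^{-\delta/4})$ and $\Gamma_{kl}=G_k^\top\Omega G_l$, where $\Omega\succ0$ depends only on the other rows.

With probability at least $1/2$ we have $\Gamma_{ii}\ge\Gamma_{jj}$. On this event, with $x=e^{\delta/2}\Gamma_{ii}$,
$$\frac{1-M'_{ii}}{1-M'_{jj}}\le\frac{1+e^{-\delta}x}{1+x}\le1-(1-e^{-\delta})M'_{ii},$$
where the last step uses $M'_{ii}\le x/(1+x)$. This event intersects the event on which both entries are close to their means. Hence
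$$a_+-a_-\ge(1-e^{-\delta})\,a_+(1-a_-)-N^{-2/5}.$$
In particular $a_+\ge a_--o(1)$. A weighted average of $a_+$ and $a_-$ equals $\tau/2+o(1)$, so $a_+(1-a_-)\ge\tau/4-o(1)$. Therefore $a_+-a_-\ge cN^{-1/4}$, and a split is made w.o.p.

Finally, if $d=O(N)$ and $\delta<N^{-1/4}$, then $\Delta=O(N^{1/4})$ by (18), and Theorem 3.1(a) applies. ∎

## Appendix C: Proofs of Proposition 5.1 and Theorem 3.2

**Proposition 5.1(a).** The lower bound follows from (3). By (13),
$$d_*=4\,\mathbb E\sum_ag_a^2+o(d).\tag{21}$$
By (9), the first term is at most $N^{-2}\mathbb E\|GG^\top-dI\|_F^2=d(N+1)/N$. Equality holds for $\Sigma=I$, because then $GG^\top=W_0$. By (14), a perturbation of rank $o(N^{9/10})$ changes $d_*$ by $o(d)$.

Now let $d\le N$ and $\lambda_j=L^{-j}$. The ratio of the $j$th largest eigenvalue of $W_0$ to $\lambda_j$ lies between the extreme eigenvalues of $G^\top G$. For fixed $N$, all gaps between the finite $t_a$ therefore diverge as $L\to\infty$. By bounded convergence,
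$$\mathbb E\int\rho^3\to dN^{-3}\int\omega^3=O(N^{-2}\eta^{-2})=o(1/N).$$

**Proposition 5.1(b).** We may assume that $\gamma$ exceeds a large constant. Remove the $\lceil N/2\rceil-1$ largest eigenvalues of $\Sigma$. By (F2), with probability at least $1/2$, all log-eigenvalues of the resulting Gram matrix lie in an interval of length $C\gamma^{-1/2}$. By interlacing, at least $N/2$ log-eigenvalues of $W_0$ lie in the same interval. Since $\eta\le\gamma^{-1/2}$, the function $\rho$ has mass at least $c$ on an interval of length $C\gamma^{-1/2}$. Hölder's inequality gives $\int\rho^3\ge c\gamma$.

**Proposition 5.1(c).** Let $x_a=w_a/N$. By the generalized Marchenko–Pastur theorem [19], the empirical law of the $x_a$ converges almost surely, and its expected moments converge. The limit has an atom $(1-\gamma_0)_+$ at zero and a density $\nu$ elsewhere. Its first three moments are
$$k_1,\qquad k_2+k_1^2,\qquad k_3+3k_1k_2+k_1^3,\qquad\text{where }k_j=\gamma_0\int\lambda^j\,dH .$$

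Put $\varrho(t)=e^t\nu(e^t)$. For fixed $\eta_0$, the function $\rho(\cdot+\log N)$ converges boundedly and in $L^1$ to $\omega*\varrho$, with $\omega$ taken at the limiting bandwidth. So $\mathbb E\int\rho^3\to\int(\omega*\varrho)^3$. As $\eta_0\to0$, this tends to $\int\varrho^3=\int x^2\nu^3$, by Young's inequality and Fatou's lemma. By (13), the values of $\mathbb EJ$ at a fixed $\eta_0$ and at $N^{-1/20}$ differ by $O(\eta_0^{1/5})$. This proves the formula.

For the strict inequality, note that $\mathbb E\langle1,g\rangle=0$ by (9). Symmetrization gives
$$\langle x^j,h\rangle=\frac1{4N^2}\sum_{a\ne b}(x_a+x_b)^j\qquad(j=1,2).$$
Applying (12) with $F_a=x_a^j$, we get $\mathbb E\langle x,g\rangle\to k_1/2$ and $\mathbb E\langle x^2,g\rangle\to k_2/2+k_1^2$.

The monic orthogonal polynomials of degrees one and two for the limit law are $x-k_1$ and $x^2-(2k_1+k_3/k_2)x+\text{const}$. Their limiting inner products with $g$ are $k_1/2$ and $(k_2^2-k_1k_3)/(2k_2)$. By Cauchy–Schwarz, the second is nonzero unless $H$ is a point mass. In the nonzero case, Bessel's inequality and (21) give
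$$\lim d_*/N>k_1^2/k_2=\lim d_E/N .\qquad∎$$

**Theorem 3.2.** For the upper bounds, keep the first $r$ coordinates and apply the combined rule of Section 4. Both clusters have at least $c_0N$ points, except with exponentially small probability. The reduced covariance satisfies (4) and has $d_*\ge d_{\min}$. The resulting bounds hold along every sequence of covariances, and hence uniformly.

For the lower bounds with $d\le N$, take the covariance with $d_*=d_{\min}+o(1)$ from Proposition 5.1(a). Apply the last assertion of Theorem 3.1(b), and bound the supremum over $\Sigma$ below by the average over rotations.

For $d>N$, let $\Sigma'$ be that covariance in dimension $N$, and use a uniform rotation of $\operatorname{diag}(\Sigma',\epsilon I_{d-N})$ with mean zero. The uncentered Gram matrix is then sufficient for $z$. It has the form
$$D_\theta\big(G'\Sigma'G'^\top+\epsilon\,G''G''^\top\big)D_\theta,$$
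with $G'$ and $G''$ independent. The matrix $G'\Sigma'G'^\top$ has a density on the space of symmetric matrices, and translation is continuous in $L^1$. So as $\epsilon\to0$, this law converges in total variation to the law in the $N$-dimensional problem, for each $z$. Choosing $\epsilon$ so that the distance is at most $e^{-N}$ transfers both lower bounds.

For $d\ge N$ we have $\Delta_{\min}^2=N\delta^2/24$, which gives the stated threshold. ∎

## Appendix D: Proof of Proposition 2.1

(a) Take the common mean to be zero. Put
$$s^2=2\operatorname{tr}\Sigma^2,\qquad\xi_j=(|X_j|^2-\operatorname{tr}\Sigma)/s,\qquad\epsilon_{ij}=-2X_i^\top X_j/s .$$
Observation $i$ ranks the others by $\xi_j+\epsilon_{ij}$. Apply the Lindeberg theorem in the eigenbasis of $\Sigma$. Given the labels, any fixed collection of the $\xi_j$ and the $\epsilon_{ij}$ with $i<j$ converges to independent normal variables, with $\xi_j\sim\mathcal N(z_j\Delta_E,1)$ and $\epsilon_{ij}\sim\mathcal N(0,2)$.

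By exchangeability and a second moment calculation, the empirical law of $(\xi_j+\epsilon_{ij})_{j\ne i}$ converges in probability to a fixed normal mixture. Its $k$th order statistic therefore converges to a constant $x_0$. The same calculation for the sum over $i$ gives
$$\mathbb E\,\big|\operatorname{indeg}_j/N-\Phi\big((x_0-\xi_j)/\sqrt2\big)\big|\to0 .$$
The function of $\xi_j$ here is strictly decreasing and has a continuous limit law. Hence, uniformly in the threshold, a partition obtained by thresholding in-degrees differs on $o_P(N)$ points from one obtained by thresholding the $\xi_j$. By (1), this applies to every maximizer of $Z_d$. The empirical law of $(z_j,\xi_j)$ converges, and the best threshold for the limit law has error $\Phi(-\Delta_E)$.

(b) Fix $N$ and let $\lambda_N\to\infty$. Almost surely, all distance rankings eventually agree with those of the first coordinate. We may thus choose $\lambda_N$ so that they agree with probability at least $1-1/N$. Given the first coordinates and all other labels, guessing $z_i$ is a test between two centered univariate normal laws whose variance ratio tends to one. Its error tends to $1/2$, and Lemma A.6 completes the proof. ∎
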